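# Noiseless Publication of Location Entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

Location entropy (LE) scores the popularity of a place by how evenly its visits are spread over its visitors. Existing methods protect the visitors by adding noise. This paper asks when the other visitors already supply enough randomness for the *exact* value to be published. Suppose that a location has about $n$ visitors whose visit counts are uniform on $\{1,\dots,C\}$. For all but an arbitrarily small fraction of counts $c$, we show that the crowd needed to give a user with $c$ visits $(\epsilon,\delta)$-privacy has size
$$n=\Theta\big(P(c)\,\epsilon^{-2}\log(1/\delta)\big),$$
where $P(c)$ is the **largest prime factor** of $c$. Known results on noiseless privacy give $C$ in place of $P(c)$. We prove the tight bound for any number of locations, and obtain a similar threshold for power-law counts. We also show that a slight truncation of the counts protects every user with a crowd whose size depends on $C$ only through an arbitrarily small power. Finally, the entropy of a location with $N$ visits takes $\exp\big((2\pi+o(1))\sqrt{N/(3\log N)}\big)$ distinct values.

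**Keywords:** Location Entropy, Noiseless Privacy, Smooth Numbers

## 1. Introduction

Location-based services record how often each user visits each place. These records are too sensitive to share, but summaries of them are useful for planning and research. One such summary is location entropy, the Shannon entropy of the distribution of a location's visits over its visitors.

To, Nguyen and Shahabi [16] initiated the private publication of LE. They bound its sensitivity, cap each user's activity, and add Laplace noise. One of their algorithms publishes only locations that have a crowd of at least $k$ users, and it perturbs those too. This raises a natural question: *if the adversary is uncertain about the crowd, how large must the crowd be before no noise is needed?*

There are two obvious guesses. A typical visitor changes LE by about $1/n$, while a random crowd makes it fluctuate by about $1/\sqrt n$. This suggests that a crowd of order $\epsilon^{-2}\log(1/\delta)$ is enough. On the other hand, an exact real number might encode all the visit counts. A user would then need many others with exactly her count, and the crowd would have to be $C$ times larger. The second bound is the one that known results on histograms provide [2, 7].

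We show that both guesses are wrong. In effect, a user blends with the visitors whose counts are divisible by the largest prime factor of her own count. If she makes $c_{l,u}$ visits to location $l$, which has a crowd of size $n_l$, her privacy is determined up to constant factors by
$$\sum_l P(c_{l,u})/n_l .$$
For example, when $n=\sqrt C$ is large, about 69% of the visitors of a location can be detected almost with certainty, and the other 31% are protected.

The attack is simple, since LE determines the integer $\prod_u c_{l,u}^{c_{l,u}}$. The difficulty is to show that no attack does better against *any given* count. When $n\ll C$, the crowd usually contains nobody with that count, and the release has far more integer coordinates than the location has visitors. We first use an entropy argument to hide most counts that have only small prime factors. We then use the product rule for $x\log x$ to express the target's contribution through such counts. This gives a constant overlap between the releases with and without the target, which we amplify to an $(\epsilon,\delta)$ guarantee.

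Our guarantees rely on a random crowd, so they are weaker in kind than worst-case differential privacy. They hold however many digits are published. Our attacks need high precision, and we do not claim that they work on floating-point values.

Sections 2 and 3 give the model and the preliminaries. Section 4 states the main result and proves the privacy guarantee. Section 5 gives the matching attacks and counts the values of LE. Section 6 derives consequences for data releases, Section 7 reviews related work, and Section 8 concludes.

## 2. Problem Definition

We use the notation of [16]. A location $l$ in a finite set $L$ has a set $U_l$ of visitors. User $u$ makes $c_{l,u}$ visits to it, which we call her *count*, and $c_l=\sum_u c_{l,u}$. With natural logarithms,
$$H(l)=-\sum_{u\in U_l}\frac{c_{l,u}}{c_l}\log\frac{c_{l,u}}{c_l},$$
and $H(l)=0$ if $U_l$ is empty. The *exact release* is the list of pairs $(c_l,H(l))$ for $l\in L$.

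A target user $u$ has fixed positive counts at a nonempty set $L(u)$ of locations. The other users form the *crowd*. The number of crowd members with count $k$ at $l$ is Poisson with mean $\nu_l(k)$, independently over $k$ and $l$. The crowd size $n_l=\sum_k\nu_l(k)$ is positive and finite. A crowd is *uniform* if $\nu_l(k)=n_l/C$ for $1\le k\le C$, where $C\ge2$.

The adversary knows the functions $\nu_l$ and the target's counts, and must decide whether her visits were included. The *advantage* of an attack is its true positive rate minus its false positive rate.

**Definition 1 (Noiseless privacy, cf. [2, 4]).** *Let $\mu_0$ and $\mu_1$ be the laws of the release without and with $u$. The release is $(\epsilon,\delta)$-private for $u$ if $\mu_i(E)\le e^\epsilon\mu_{1-i}(E)+\delta$ for every event $E$ and $i\in\{0,1\}$.*

Throughout, $0<\epsilon\le1$, $0<\delta\le1/2$, and $\eta\in(0,1)$ is a constant. Implied constants may depend on $\eta$. Table 1 collects the notation.

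| Symbol | Meaning |
|---|---|
| $c_{l,u}$, $c_l$ | visits to $l$ by user $u$, and in total |
| $\nu_l(k)$, $n_l$ | expected number of crowd members with count $k$, and in total |
| $C$, $M$ | bounds on a count and on the number of locations of a user |
| $v_p(k)$ | exponent of the prime $p$ in $k$ |
| $P(k)$ | largest prime factor of $k$, with $P(1)=1$ |
| $\mathrm{TV}$ | total variation distance |

*Table 1: Notation.*

## 3. Preliminaries

### 3.1 The Signature of a Location

Take basis vectors $\mathbf e_0$ and $\mathbf e_p$, one for each prime $p$, and put
$$g(k)=k\,\mathbf e_0+\sum_p k\,v_p(k)\,\mathbf e_p .$$
The *signature* of location $l$ is $Z=\sum_{u\in U_l}g(c_{l,u})$. Its coordinates are $Z_0=c_l$ and the integers $Z_p$.

**Lemma 1.** *The pair $(c_l,H(l))$ and the signature determine each other.*

*Proof.* The empty case is clear. Otherwise,
$$\exp\big(c_l(\log c_l-H(l))\big)=\prod_{u\in U_l}c_{l,u}^{\,c_{l,u}}=\prod_p p^{Z_p},\tag{1}$$
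and factorization is unique. ∎

Adding a user with count $c$ therefore translates the signature by $g(c)$. In particular, our results are unaffected by additional users whose visits the adversary knows.

### 3.2 Shift Distance

For a random element $Z$ of a countable abelian group, define $\|w\|_Z=\mathrm{TV}(Z,Z+w)$. This function of $w$ is even, subadditive, and zero at $0$. If $Z'$ is independent of $Z$, then $\|w\|_{Z+Z'}\le\|w\|_Z$. When proving upper bounds, we may therefore discard any independent part of the crowd.

If $Q$ is Poisson with mean $\lambda$, then
$$\|1\|_Q=\tfrac12\,\mathbb E\,|Q/\lambda-1|\le\frac1{2\sqrt\lambda}.\tag{2}$$

### 3.3 Smooth Numbers

A positive integer $k$ is *$y$-smooth* if $P(k)\le y$. (The term is unrelated to smooth sensitivity.) Dickman's theorem states that the number of $y$-smooth integers up to $X$ is $(\rho(s)+o(1))X$ as $X\to\infty$, uniformly for bounded $s=\log X/\log y$. The Dickman function $\rho$ is positive, continuous and nonincreasing, equals $1$ on $[0,1]$, and has $\rho(2)=1-\log2$; see [9].

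Given $x$, put $B=x^{\eta/10}$ and $\theta=\rho(10/\eta)/2$. Let $\mathcal S(X)$ be the set of $B$-smooth integers in $[1,X]$. If $x$ is large enough in terms of $\eta$, then
$$|\mathcal S(X)|\ge\theta X\quad\text{and}\quad|\mathcal S(X/2)|\le\tfrac23|\mathcal S(X)|\qquad(1\le X\le x).\tag{3}$$
For $X<B$ this holds because $|\mathcal S(X)|=\lfloor X\rfloor$. For $X\ge B$ it follows from Dickman's theorem and the continuity of $\rho$.

## 4. Exact Publication of LE

### 4.1 The Crowd That a User Needs

Define the *exposure* of the target by
$$\Xi(u)=\sum_{l\in L(u)}\frac{P(c_{l,u})}{n_l}.$$

**Theorem 1.** *There are constants $a,A>0$, depending only on $\eta$, with the following property. Let the crowds be uniform and let $\delta\le\epsilon^2/100$. Suppose that $\eta C\le c_{l,u}\le C$ and $P(c_{l,u})\ge C^\eta$ for all $l\in L(u)$. Then the exact release*

- *is $(\epsilon,\delta)$-private for $u$ if $\Xi(u)\le a\,\epsilon^2/\log(1/\delta)$;*
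- *is not $(\epsilon,\delta)$-private for $u$ if $\Xi(u)>A\,\epsilon^2/\log(1/\delta)$.*

*Proof.* The first part is Theorem 2 below, with $x_l=C$, $y_l=P(c_{l,u})$ and $r_l=n_l$. The second part is proved in Section 5.2. ∎

The hypotheses exclude at most a fraction $\eta+\rho(1/\eta)+o(1)$ of the counts, which is small when $\eta$ is small. The privacy guarantee holds more generally, for all counts and for nonuniform crowds.

**Theorem 2.** *There is a constant $a=a(\eta)>0$ with the following property. For each $l\in L(u)$, let $x_l^\eta\le y_l\le x_l$ and $r_l>0$. Suppose that $c_{l,u}$ is $y_l$-smooth and at most $x_l$, and that $\nu_l(k)\ge r_l/x_l$ for every $y_l$-smooth $k\le x_l$. If*
$$\sum_{l\in L(u)}\frac{y_l}{r_l}\le\frac{a\,\epsilon^2}{\log(1/\delta)},$$
*then the exact release is $(\epsilon,\delta)$-private for $u$.*

We prove a constant overlap at one location in Section 4.2 and deduce Theorem 2 in Section 4.3.

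### 4.2 Hiding One Count

**Theorem 3.** *There is a constant $K=K(\eta)\ge1$ with the following property. Let $x^\eta\le y\le x$, and suppose that $\nu(k)\ge Ky/x$ for every $y$-smooth $k\le x$. Then the signature $Z$ of the crowd satisfies $\|g(c)\|_Z\le1/2$ for every $y$-smooth $c\le x$.*

We need two lemmas. The first says that a random sum hides a typical summand. It uses the entropy-increment method for random walks [3, 10]. We write $m\mathcal A$ for the set of sums of $m$ elements of $\mathcal A$, with repetition allowed.

**Lemma 2.** *Let $\mathcal A$ be a finite nonempty subset of an abelian group. Suppose that $|m\mathcal A|\le|\mathcal A|(\Gamma m)^d$ for all $m\ge1$, where $d\ge1$ and $\Gamma\ge3$. Let $S$ be the sum of a Poisson($\lambda$) number of independent uniform elements of $\mathcal A$. Then*
$$\frac1{|\mathcal A|}\sum_{w\in\mathcal A}\|w\|_S\le2\sqrt{\frac{d\log(\Gamma(\lambda+1))}{\lambda}}.$$

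*Proof.* Let $S_m=X_1+\dots+X_m$, with the $X_i$ independent and uniform on $\mathcal A$. The mutual information
$$I_m=I(X_1;S_m)=\mathrm{Ent}(S_m)-\mathrm{Ent}(S_{m-1})$$
is nonincreasing in $m$, by data processing. Hence, for $m\ge2$,
$$(m-1)I_m\le\mathrm{Ent}(S_m)-\mathrm{Ent}(S_1)\le d\log(\Gamma m).$$
Also, $I_m$ is the average over $w\in\mathcal A$ of $D_{KL}(S_{m-1}+w\,\|\,S_m)$. The inequalities of Pinsker and Jensen give
$$\frac1{|\mathcal A|}\sum_w\mathrm{TV}(S_{m-1}+w,S_m)\le\sqrt{\frac{d\log(\Gamma m)}{m}}.\tag{4}$$
This also holds for $m=1$, when the right side exceeds $1$.

Write $S=S_Q$ with $Q$ Poisson. An increasing and a decreasing function of $Q$ are negatively correlated, so
$$\mathbb E\,\frac{\log(\Gamma(Q+1))}{Q+1}\le\mathbb E\log(\Gamma(Q+1))\cdot\mathbb E\,\frac1{Q+1}\le\frac{\log(\Gamma(\lambda+1))}{\lambda}.$$
By (4) with $m=Q+1$, the average of $\mathrm{TV}(S_Q+w,S_{Q+1})$ is at most $\sqrt{d\log(\Gamma(\lambda+1))/\lambda}$. By (2), $\mathrm{TV}(S_{Q+1},S_Q)\le1/(2\sqrt\lambda)$. Adding these bounds proves the lemma. ∎

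The second lemma passes from a typical smooth number to every integer.

**Lemma 3.** *Assume (3) and let $1\le X\le x$. Let $h:\mathbb Z\to[0,\infty)$ be even and subadditive, with $h(0)=0$. If the average of $h$ over $\mathcal S(X)$ is at most $\gamma$, then $h(t)\le40\gamma/\theta$ whenever $|t|\le X$.*

*Proof.* Let $G=\{b\in\mathcal S(X):h(b)\le4\gamma\}$. Markov's inequality gives $|G|\ge\frac34|\mathcal S(X)|\ge\frac34\theta X$. A prime divides at most $|\mathcal S(X/2)|\le\frac23|\mathcal S(X)|$ members of $\mathcal S(X)$. Therefore $\gcd G=1$.

Put $m=\max G$, so that $|G|\le m\le X$. The Cayley graph of $\mathbb Z/m\mathbb Z$ with generators $\pm G$ is connected, and each closed neighborhood has at least $|G|$ vertices. The closed neighborhoods of every third vertex on a shortest path are disjoint. The diameter is thus at most $3m/|G|\le4/\theta$.

It follows that $t$ is a signed sum of at most $4/\theta$ members of $G$, plus $jm$ for an integer $j$ with $|j|\le X/m+4/\theta\le6/\theta$. Since $m\in G$, this writes $t$ as a signed sum of at most $10/\theta$ members of $G$. Subadditivity completes the proof. ∎

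*Proof of Theorem 3.* Choose $K_1\ge1$, depending only on $\eta$, so that $\lambda=\theta K_1$ satisfies
$$\frac{80}\theta\sqrt{\frac{\log(3(\lambda+1)/\theta)}{\lambda}}\le\frac\eta{40}.\tag{5}$$
We prove the theorem with $K_1$ in place of $K$ for all $x\ge x_0$, where $x_0=x_0(\eta)\ge K_1$ is large. Then $K=x_0$ works for all $x$. Indeed, if $x<x_0$, then $\nu(c)\ge1$, and (2) applies to the number of users with count exactly $c$.

Put $r=K_1y$, so that $x^\eta\le r\le x^2$. After discarding part of the crowd, we may assume that $\nu(k)=r/x$ for all $y$-smooth $k\le x$. Let $W$ be the signature of the users whose counts are $B$-smooth and at most $x$.

Let $F$ be a subset of $\mathcal S(x)$ with $|F|\ge\theta x/B$. A sum of $m$ vectors from $g(F)$ is supported on a fixed set of at most $B$ coordinates, each an integer in $[0,mx^2]$. Apply Lemma 2 to the users with counts in $F$, with $d=B$, $\Gamma=3x^2$ and Poisson mean $r|F|/x\in[\theta r/B,\,r]$. Since $\log x=O(B)$, we obtain
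$$\frac1{|F|}\sum_{k\in F}\|g(k)\|_W=O(B^2/\sqrt r).\tag{6}$$

*Step 1: small primes.* For a prime $q\le B$, the definition of $g$ gives
$$g(qb)-q\,g(b)=qb\,\mathbf e_q .$$
This is the product rule for $x\log x$: merging $q$ equal users into one changes a single coordinate. Apply (6) to $\mathcal S(x/q)$ and to $\{qb:b\in\mathcal S(x/q)\}$. The function $h(b)=\|qb\,\mathbf e_q\|_W$ then has average $O(B^3/\sqrt r)$ on $\mathcal S(x/q)$. By Lemma 3,
$$\|t\,\mathbf e_q\|_W=O(B^3/\sqrt r)\quad\text{whenever } q\mid t\text{ and }|t|\le x.\tag{7}$$

*Step 2: the total number of visits.* For $b\in\mathcal S(x)$ we have
$$b\,\mathbf e_0=g(b)-\sum_{q\le B}v_q(b)\,b\,\mathbf e_q,\qquad\sum_q v_q(b)\le\log_2x=O(B).$$
By (6) and (7), $\|b\,\mathbf e_0\|_W$ has average $O(B^4/\sqrt r)$ on $\mathcal S(x)$. Lemma 3 extends this bound to all integers $b$ with $|b|\le x$.

Let $s(k)$ be the vector obtained from $g(k)$ by setting the coordinates with $p>B$ to zero. Since $\sqrt r\ge B^5$, the two steps give
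$$\|s(k)\|_W=O(1/B)\quad\text{for every }1\le k\le x.\tag{8}$$

*Step 3: large primes.* Let $p>B$ divide $c$, and put $X=x/p$. The counts $pb$ with $b\in\mathcal S(X)$ are $y$-smooth. The users who have them are independent of $W$, and their expected number is at least $\theta r/p\ge\lambda$. Thin these users so that their number $Q$ is Poisson with mean $\lambda$.

Write their counts as $pb_1,\dots,pb_Q$, and put $T=\sum_i b_i$. Compare
$$Z'=W+\sum_ig(pb_i)\qquad\text{with}\qquad Z''=W+pT\,\mathbf e_p .$$
Their difference is $\sum_i s(pb_i)$. Conditioning on $Q$ and the $b_i$ and using (8), we get $\mathrm{TV}(Z',Z'')=O(\lambda/B)=O(1/B)$. Hence
$$\|c\,\mathbf e_p\|_Z\le\|c\,\mathbf e_p\|_{Z'}\le\|c\,\mathbf e_p\|_{Z''}+O(1/B)\le\|c/p\|_T+O(1/B).$$

A sum of $m$ elements of $\mathcal S(X)$ takes at most $mX\le|\mathcal S(X)|\,m/\theta$ values. So Lemma 2 applies to $T$ with $d=1$ and $\Gamma=3/\theta$. Together with Lemma 3 and (5), it gives $\|c/p\|_T\le\eta/40$.

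Finally, $g(c)=s(c)+\sum_{p>B}v_p(c)\,c\,\mathbf e_p$ and $\sum_{p>B}v_p(c)\le10/\eta$. Thus $\|g(c)\|_Z\le1/4+O(1/B)$, which is at most $1/2$ for large $x$. ∎

### 4.3 Privacy Guarantee of the Exact Release

We now extract fair coin flips from the crowd, as in Mineka's coupling [13]. They act as binomial noise [5] in the direction of the target's contribution.

*Proof of Theorem 2.* Suppose that $Z$ has mass function $f$ and $\|w\|_Z\le1/2$. The function $\phi(z)=\min\{f(z),f(z+w)\}$ has total mass at least $1/2$, and $\frac12(\phi(z)+\phi(z-w))\le f(z)$. Hence the law of $Z$ is an equal mixture of two laws, one of which is that of $V+\xi w$ with $\xi$ a fair bit independent of $V$.

Split the crowd at $l$ into $J_l=\lfloor r_l/(Ky_l)\rfloor$ independent crowds that satisfy the hypothesis of Theorem 3, plus an independent remainder. If $a$ is small enough, then $J_l\ge r_l/(2Ky_l)$ and
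$$\tau:=\sum_{l\in L(u)}\frac4{J_l}\le\frac{\epsilon^2}{200\log(1/\delta)}.\tag{9}$$
Apply the mixture representation to each of the $J_l$ crowds. The signature at $l$ becomes $V_l+T_l\,g(c_{l,u})$. Here the number of fair bits is $k_l\sim\mathrm{Bin}(J_l,1/2)$, and $T_l\sim\mathrm{Bin}(k_l,1/2)$ conditionally on $(k_l,V_l)$. Adding the target replaces $T_l$ by $T_l+1$. We may reveal all the pairs $(k_l,V_l)$ to the adversary.

For positive numbers $m_l$ with $\sum_l1/m_l\le\tau$, the inequality $e^{-m/16}\le16/m$ gives
$$\sum_le^{-m_l/8}\le\beta:=16\tau e^{-1/(16\tau)}.$$
By Hoeffding's inequality, $k_l\ge J_l/4$ for all $l$, except with probability $\beta$. Fix such $k_l$, so that $\sum_l1/k_l\le\tau$. Put $z_l=T_l-k_l/2$. By Hoeffding's inequality again, $|z_l|\le k_l/4$ for all $l$, except with probability $2\beta$.

On this event, the log-likelihood ratio of $(T_l)_l$ against $(T_l+1)_l$ is
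$$\sum_l\log\frac{k_l/2+1-z_l}{k_l/2+z_l}\le4\tau+\sum_lY_l,\qquad Y_l=\log\frac{k_l/2-z_l}{k_l/2+z_l}.$$
Set $Y_l=0$ when $|z_l|>k_l/4$. The $Y_l$ are independent and symmetric, and $|Y_l|\le6|z_l|/k_l$. Therefore
$$\mathbb E\,e^{tY_l}=\mathbb E\cosh(tY_l)\le\mathbb E\cosh(6tz_l/k_l)\le e^{9t^2/(2k_l)},$$
and $\Pr[\sum_lY_l>\epsilon/2]\le e^{-\epsilon^2/(72\tau)}$.

By (9), $4\tau\le\epsilon/2$ and $3\beta+e^{-\epsilon^2/(72\tau)}\le\delta$. The log-likelihood ratio thus exceeds $\epsilon$ with probability at most $\delta$, which proves one direction of Definition 1. The reflections $t\mapsto k_l+1-t$ exchange the two laws and give the other direction. ∎

## 5. What Exact LE Reveals

### 5.1 The Prime Attack

The integer in (1) is at most $c_l^{c_l}$. It can therefore be computed from $c_l$ and $O(c_l\log c_l)$ digits of $H(l)$, in time polynomial in $c_l$. Algorithm 1 inspects one of its prime exponents.

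> **Algorithm 1: Prime Attack**
> 1. Input: the release $(c_l,H(l))$, the target's count $c\ge2$, and the crowd's function $\nu$.
> 2. Put $p=P(c)$ and compute $Z_p$ from (1), with $Z_p=0$ if $c_l=0$.
> 3. Put $m=\sum_{k\le c}\nu(k)\,k\,v_p(k)$.
> 4. Report that the target is present if $Z_p\ge m+c/2$.

**Theorem 4.** *Let $\nu$ be nonincreasing, and put $R(c)=\sum_k\nu(k)\min\{1,k^2/c^2\}$. Algorithm 1 has advantage at least $1-384R(c)/P(c)$.*

*Proof.* Write $f(k)=\nu(k)\min\{1,k^2/c^2\}$. If $d\mid k$, then each of the $\lceil d/2\rceil$ consecutive integers $k'$ ending at $k$ satisfies $f(k')\ge f(k)/4$. These blocks are disjoint, so $\sum_{d\mid k}f(k)\le8R(c)/d$. Consequently,
$$\sum_kf(k)v_p(k)^2\le\sum_{i\ge1}(2i-1)\frac{8R(c)}{p^i}\le\frac{48R(c)}p .$$

Let $\lambda$ be the expected number of crowd members whose counts exceed $c$ and are divisible by $p$. The counts up to $c$ contribute to $Z_p$ a random amount with mean $m$ and some variance $\sigma^2$. The display gives $\lambda+\sigma^2/c^2\le48R(c)/p$.

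By Chebyshev's inequality, the crowd's total contribution differs from $m$ by less than $c/2$, except with probability $\lambda+4\sigma^2/c^2\le192R(c)/p$. The target adds at least $c$. Each of the two errors therefore has probability at most $192R(c)/p$. ∎

### 5.2 Tightness of the Privacy Guarantee

*Proof of the second part of Theorem 1.* Suppose that the release is $(\epsilon,\delta)$-private for $u$. Put $p_l=P(c_{l,u})$ and $w_l=p_l/n_l$. Let $X_l$ be the coordinate $Z_{p_l}$ of the signature at $l$, and let $m_l$ be its mean without the target. Define
$$D=\sum_lw_l\,c_{l,u}\,v_{p_l}(c_{l,u})\ge\eta C\,\Xi(u),\qquad Y=\frac1D\sum_lw_l(X_l-m_l).$$
The adversary can compute $Y$, and adding the target increases it by exactly $1$.

Without the target, $Y$ is a centered compound Poisson variable. Since $v_{p_l}(k)\le1/\eta$ for $k\le C$, its jumps lie in $[0,\eta^{-2}]$. Its variance satisfies
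$$\sigma^2\le\frac1{D^2}\sum_lw_l^2\,\frac{n_l}{p_l}\,\frac{C^2}{\eta^2}\le\frac1{\eta^4\,\Xi(u)}.\tag{10}$$
The inequality $e^z-1-z\le z^2e^z$ for $z\ge0$ gives $\mathbb E\,e^{tY}\le\exp(\kappa t^2\sigma^2)$ for $0\le t\le8$, where $\kappa=e^{8/\eta^2}$.

Let $F(t)=\Pr[Y\ge t]$ without the target. Chebyshev's inequality gives $F(-2\sigma)\ge3/4$. Privacy gives $F(t+1)\ge e^{-\epsilon}(F(t)-\delta)$. Put $\Lambda=\log(1/\delta)>4$ and $j=\lfloor\Lambda/(2\epsilon)\rfloor\ge\Lambda/(4\epsilon)$. Iterating $j$ times and using $\delta\le\epsilon^2/100$, we find
$$F(j-2\sigma)\ge\tfrac34e^{-j\epsilon}-\delta/\epsilon\ge\tfrac12\sqrt\delta .$$

If $\sigma>\Lambda/(16\epsilon)$, then $\sigma^2=\Omega(\Lambda/\epsilon^2)$. Otherwise $j-2\sigma\ge\Lambda/(8\epsilon)$, and the exponential moment with $t=8\epsilon$ gives
$$\tfrac12e^{-\Lambda/2}\le\exp(64\kappa\epsilon^2\sigma^2-\Lambda).$$
Again $\sigma^2=\Omega(\Lambda/\epsilon^2)$. By (10), $\Xi(u)=O(\epsilon^2/\Lambda)$. ∎

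The same proof applies to a release of the whole histogram of counts. Take $X_l$ to be the number of users with count $c_{l,u}$, and $w_l=C/n_l$. Privacy then requires $\sum_{l\in L(u)}C/n_l=O(\epsilon^2/\Lambda)$. Hence Theorem 1 cannot be obtained by treating LE as a function of a private histogram.

### 5.3 The Number of Values of LE

We next measure the total information in one entropy value. Let $V(N)$ be the number of values of $H(l)$ over all locations with $c_l=N$. Let $\mathfrak p(N)$ be the number of partitions of $N$ into primes. The lower bound below is known [14]; the upper bound is new.

**Theorem 5.** *As $N\to\infty$,*
$$\mathfrak p(N)\le V(N)\le\mathfrak p(N)\exp\big(O((N\log N)^{1/3})\big).$$
*Consequently, $\log V(N)\sim2\pi\sqrt{N/(3\log N)}$.*

*Proof.* By Lemma 1, we must count the signatures with $Z_0=N$. Distinct partitions into primes have distinct signatures, which gives the lower bound.

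Put $z=(N\log N)^{1/3}$. Call a count *exceptional* if it has at least two prime factors above $z$, counted with multiplicity. A signature is determined by three pieces of data.

1. The coordinates $Z_p\le N\log_2N$ for $p\le z$. There are $O(z/\log z)$ such primes, so there are $e^{O(z)}$ choices.
2. The multiset of exceptional counts. It has at most $N/z^2$ members, so there are at most $(N+1)^{N/z^2}=e^{O(z)}$ choices.
3. For each prime $p>z$, the sum $p\,a_p$ of the nonexceptional counts divisible by $p$.

A nonexceptional count enters at most one of the sums in the third item. Thus $\sum_pp\,a_p\le N$, and $(a_p)$ describes a partition of an integer at most $N$ into primes above $z$. Delete its smallest part, if there is one, and add 2s and 3s to reach the total $N$. The resulting prime partition and the deleted part determine $(a_p)$. So the third item has at most $(N+1)\mathfrak p(N)$ choices.

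This proves the upper bound. The last claim follows from the formula $\log\mathfrak p(N)\sim2\pi\sqrt{N/(3\log N)}$ of Hardy and Ramanujan [8]. ∎

## 6. Consequences for Data Releases

### 6.1 Which Users Are Protected

We consider a single location, first with a uniform crowd and then with a heavy-tailed one.

**Corollary 1.** *Fix $\epsilon$, $\delta$ and $s\ge1$. Let the crowd be uniform with $n=C^{1/s+o(1)}$, and let $C\to\infty$. For a fraction $\rho(s)+o(1)$ of the counts $c\le C$, the exact release is $(\epsilon,\delta)$-private. For a fraction $1-\rho(s)-o(1)$, an attack has advantage $1-o(1)$, even if $c_l$ is withheld.*

*Proof.* Fix a small $\gamma>0$. If $P(c)\le C^{1/s-\gamma}$, Theorem 2 with $\eta=1/s-\gamma$ gives privacy for large $C$.

Suppose instead that $p=P(c)\ge C^{1/s+\gamma}$. The logarithms of the primes are linearly independent over $\mathbb Q$. So $H(l)$ alone determines its coefficient of $\log p$, which is $v_p(c_l)-Z_p/c_l$ by (1). With probability $1-o(1)$, no count in the crowd is divisible by $p$, and the crowd makes more than $sC$ visits. Without the target, the coefficient is then an integer. With the target it is not, because $0<Z_p=c\,v_p(c)\le sC<c_l$.

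Apply Dickman's theorem and let $\gamma\to0$. ∎

**Corollary 2.** *Let $\nu(k)$ be proportional to $k^{-1-\alpha}$, where $0<\alpha<2$. Let $c\ge2$ satisfy $P(c)\ge c^\eta$, and let $r(c)=\sum_{k\ge c}\nu(k)$ be the expected number of crowd members who visit at least as often as the target. With constants depending on $\alpha$ and $\eta$:*

- *the exact release is $(\epsilon,\delta)$-private if $r(c)\ge K'P(c)\,\epsilon^{-2}\log(1/\delta)$;*
- *Algorithm 1 has advantage at least $1-O(r(c)/P(c))$.*

*Proof.* The quantities $r(c)$, $c\,\nu(c)$ and $R(c)$ have the same order. Apply Theorem 2 with $x_l=c$, $y_l=P(c)$ and $r_l=c\,\nu(c)$, and then apply Theorem 4. ∎

Under a power law, the transition therefore occurs when a user's rank among the visitors is comparable to the largest prime factor of her count.

### 6.2 Protecting Every User by Truncation

Consider uniform crowds of equal size $n$, with $C\ge4$ and $\delta\le\epsilon^2/100$. By Theorem 1, a user with a prime count in $(C/2,C]$ at each of $M$ locations needs $n=\Omega(MC\epsilon^{-2}\log(1/\delta))$. The Limit algorithm of [16] discards visits to make the counts small. Here it helps to discard visits to make them smooth.

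> **Algorithm 2: Smooth Truncation**
> 1. Input: positive counts $c_{l,u}\le C$ and a constant $\eta$.
> 2. Replace each count by the largest $C^\eta$-smooth integer not exceeding it.
> 3. Publish the exact total and the exact entropy $\bar H(l)$ of the new counts.

**Theorem 6.** *Suppose that the crowds are uniform and $n_l\ge MC^\eta\log(1/\delta)/(a\epsilon^2)$ for all $l$, with $a$ as in Theorem 2. Then Algorithm 2 is $(\epsilon,\delta)$-private for every user who visits at most $M$ locations. Moreover, on every input and at every nonempty location,*
$$|\bar H(l)-H(l)|=O\Big(\sqrt{|U_l|/c_l}\;(1+\log c_l)\Big).$$

*Proof.* The truncated crowd is again Poisson, with mean at least $n_l/C$ at each $C^\eta$-smooth count up to $C$. Theorem 2 gives privacy.

Matomäki and Radziwiłł [12, Corollary 1] proved that $[X,X+K_2\sqrt X]$ contains an $X^\eta$-smooth integer for all large $X$, where $K_2$ depends only on $\eta$. A count $c$ therefore loses $O(\sqrt c)$ visits. By Cauchy–Schwarz, the fraction of visits removed is $t=O(\sqrt{|U_l|/c_l})$.

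If $t>0$, then $t\ge1/c_l$. The original distribution over $U_l$ is a mixture that gives weight $1-t$ to the truncated one. The usual bounds on the entropy of a mixture yield
$$|\bar H(l)-H(l)|\le t\log|U_l|+t\log(e/t)\le t(1+2\log c_l).\qquad∎$$

**Recommendations.** A threshold on the number of visitors that ignores their counts does not make exact LE safe. A publisher who trusts the crowd model can certify a user with Theorem 2, or protect all users with Algorithm 2. A publisher who must allow for an adversary who knows the whole crowd should add noise.

## 7. Related Work

**Private location statistics.** The problem of publishing LE privately, and the use of truncation for it, are due to To, Nguyen and Shahabi [16]. Li and Reiter [11] give differentially private algorithms for the Theil index, which in our notation is $\log|U_l|-H(l)$. Both works add noise. Pyrgelis et al. [15] study membership inference from aggregate location counts empirically.

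**Noiseless privacy.** Privacy that comes from the adversary's uncertainty was formalized in [2, 4], with sums and histograms among the main examples. Crowd-blending privacy combined with sampling is closely related [6]. Poisson noise with mean $O(\epsilon^{-2}\log(1/\delta))$ hides one count in a histogram [7]. At one location with a uniform crowd, this gives the sufficient size $O(C\epsilon^{-2}\log(1/\delta))$, which is the best earlier bound we know for exact LE. Theorem 1 replaces $C$ by $P(c)$ and shows that the result is tight. Our proof borrows entropy increments [3, 10], Mineka's coupling [13] and binomial noise [5].

**Arithmetic of logarithmic statistics.** Aggarwal et al. [1] use unique factorization to recover labels from exact log-loss scores. Their adversary chooses the inputs that contain the primes, whereas ours only observes. Moon and Rosenberg [14] study $V(N)$ as a question about diversity indices and show that it grows faster than every polynomial. Theorem 5 determines its logarithm asymptotically.

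## 8. Conclusions

We asked how large a crowd must be to hide a user in an exact location entropy. The answer is governed by the largest prime factor of her visit count. For uniform crowds and all but a small fraction of counts, our bounds match up to constants in the counts, the crowd sizes, the number of locations, $\epsilon$ and $\delta$.

Two questions remain open. First, when $P(c)=C^{o(1)}$ and $\epsilon,\delta$ are fixed, we show that a crowd of size $C^{o(1)}$ suffices, but we do not determine its exact order. Second, we do not know how few digits of LE an adversary needs to match our attacks.
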